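# A Short Proof for Robust Sparse Regression with Non-Isotropic Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Liu and Novikov on sparse linear regression with a heavy-tailed design of unknown covariance, oblivious noise, and an $\varepsilon$-fraction of adaptively corrupted samples. As in their work, the estimator minimizes a weighted $\ell_1$-penalized Huber loss. We obtain the weights from one semidefinite program and compare the weighted loss directly with the population loss. This removes the filtering loop, the pseudo-expectations, and the entire strong convexity analysis of the empirical loss.

The argument also needs fewer samples. Error $O(\sqrt\varepsilon)$ takes $O((k^2+k/\varepsilon)\log d)$ samples instead of $O(k^2\log(d)/\varepsilon)$. Error $O(\varepsilon^{3/4})$ takes $O((k^4+k/\varepsilon^{3/2})\log d)$ samples instead of $O(k^4\log(d)/\varepsilon^3)$.

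When the parameters of the model are not constants, the original statements omit a smallness condition on $\varepsilon$. We supply one and show that the statements are false if no such condition is imposed.

## 1 Introduction

Sparse linear regression asks us to recover a $k$-sparse vector $\beta^*\in\mathbb R^d$ from $n\ll d$ observations $y_i^*=\langle X_i^*,\beta^*\rangle+\eta_i$. When the rows $X_i^*$ are random with covariance $\Sigma$, the error is measured in the norm $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$. For well-conditioned Gaussian designs and standard Gaussian noise, the Lasso has error $O(\sqrt{k\log(d)/n})$, but a single outlier can ruin it.

If only the responses contain outliers, it suffices to replace the squared loss by the Huber loss. This was shown in [dLN+21] for an *oblivious* adversary, who picks $\eta$ without seeing $X^*$. It was shown in [DT19, Chi19] for an *adaptive* adversary, who overwrites some of the responses.

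Outliers in the design call for a further step. In the dense setting, [PJL20] filter the rows before minimizing the Huber loss. For sparse problems with heavy-tailed designs, [SF24] truncate the entries and reweight the rows by a variant of the convex program of [BDLS17]. Their error is $O(\sqrt\varepsilon)$, and their sample size depends on the norm of $\beta^*$.

Liu and Novikov [LN24] handled both adversaries at once, removed the dependence on the norm of $\beta^*$, and obtained error $o(\sqrt\varepsilon)$ for unknown $\Sigma$. Theirs is the only proof of this result that we know of. We replace it by an elementary one.

### 1.1 Results

Both main theorems of [LN24] are consequences of their general Theorem B.3. We proceed in the same way, and our general statement is Theorem B.1.

**Definition 1.1 (The model of [LN24]).** Let $d\ge2$, $1\le k\le d$, $\sigma>0$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$. The rows of $X^*\in\mathbb R^{n\times d}$ are drawn independently from a distribution $\mathcal D$ with mean zero and covariance $\Sigma\succ0$, whose condition number is $\kappa(\Sigma)$. The vector $\beta^*$ is fixed and $k$-sparse. The noise $\eta$ is independent of $X^*$, and $|\eta_i|\le\sigma$ for at least $\alpha n$ indices. Put $y^*=X^*\beta^*+\eta$. We observe a pair $(X,y)$ that agrees with $(X^*,y^*)$ outside a set $S_{\rm bad}$ of at most $\varepsilon n$ rows. This set and its contents may depend on everything else.

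**Definition 1.2.** Let $x\sim\mathcal D$. The $s$-th moment of $\mathcal D$ is *$M$-bounded* if $\mathbb E|\langle x,u\rangle|^s\le M^s\|\Sigma\|^{s/2}\|u\|^s$ for all $u$. It is *entrywise $\nu$-bounded* if $\mathbb E|x_j|^s\le\nu^s\|\Sigma\|^{s/2}$ for all $j$.

**Definition 1.3.** The $2t$-th moment of $\mathcal D$ is *certifiably $M$-bounded* if $M^{2t}\|\Sigma\|^t\|u\|^{2t}-\mathbb E\langle x,u\rangle^{2t}$ is a sum of squares of polynomials in $u$.

The definition in [LN24] also specifies a degree $\ell\ge2t$ for the certificate, which we will not need.

In the next two theorems we follow the conventions of [LN24]. Thus $\alpha=0.01$, the quantities declared to be $O(1)$ have fixed constant upper bounds, and $\varepsilon$ is below a sufficiently small constant. All other constants, including those in the algorithm, may depend on these bounds.

#### 1.1.1 Robust regression with heavy-tailed designs

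**Theorem 1.4.** *Let $\mathcal D$ have $M$-bounded third moment and entrywise $\nu$-bounded fourth moment, where $M,\nu,\kappa(\Sigma)\le O(1)$. If*
$$n\gtrsim (k^2+k/\varepsilon)\log d,$$
*then from $X,y,k,\varepsilon,\sigma$ one can compute in time $(n+d)^{O(1)}$ a vector $\hat\beta$ that satisfies $\|\hat\beta-\beta^*\|_\Sigma\le O(\sigma\sqrt\varepsilon)$ with probability at least $1-d^{-10}$.*

This contains [LN24, Theorem 1.4], which assumes $n\gtrsim k^2\log(d)/\varepsilon$.

#### 1.1.2 Beyond $\sqrt\varepsilon$ error

**Theorem 1.5.** *Let $\mathcal D$ have certifiably $M$-bounded fourth moment and entrywise $\nu$-bounded eighth moment, where $\nu,\kappa(\Sigma)\le O(1)$. Let $\varepsilon\le c/M^4$ for a sufficiently small constant $c>0$. If*
$$n\gtrsim (k^4+k/\varepsilon^{3/2})\log d,$$
*then from $X,y,k,\varepsilon,\sigma,M$ one can compute in time $(n+d)^{O(1)}$ a vector $\hat\beta$ that satisfies $\|\hat\beta-\beta^*\|_\Sigma\le O(M\sigma\varepsilon^{3/4})$ with probability at least $1-d^{-10}$.*

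The corresponding result, [LN24, Theorem 1.7], uses $n\gtrsim M^4k^4\log(d)/\varepsilon^3$ samples and time $(n+d)^{O(\ell)}$. It is stated without the condition $\varepsilon\le c/M^4$. For constant $M$, this condition is the standing assumption that $\varepsilon$ is small. For growing $M$, it is necessary.

#### 1.1.3 Lower bounds

**Proposition 1.6.** *Let $\varepsilon\ge4/M^4$ and $(4/\varepsilon)^{3/4}\le k\le d$. There is a distribution with $\Sigma=\mathrm{Id}$, certifiably $M$-bounded fourth moment, and entrywise $3$-bounded eighth moment for which the following holds. For every $n$, every $D>0$ and every estimator, there is an instance with $\eta=0$ on which the error exceeds $D$ with probability at least $3/8$.*

Hence Theorems 1.7 and B.3 of [LN24] need an additional hypothesis. Theorem 1.5 covers, up to a constant factor, the whole range of $\varepsilon$ in which their Theorem 1.7 can hold.

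For the general theorem, our additional hypothesis is (2) in Appendix B, which says that the claimed error is small relative to $\sigma$. The original argument also uses such an assumption, when it counts the large entries of $\tilde Xu$ in the proof of [LN24, Lemma B.6]. We make no claim outside (2). Remark C.1 shows that the original estimator can fail there even when all moments are bounded.

## 2 Techniques

Assume that $\sigma=1$ and $\Sigma\preceq\mathrm{Id}$, and write
$$\|u\|_{(k)}=\|u\|+\|u\|_1/\sqrt k.$$
We keep the three stages of the estimator in [LN24]: erase the large entries of $X$ to get $X'$, compute weights $w$, and minimize the penalized weighted Huber loss. We also keep two of their observations. Truncation changes a residual at $\beta^*$ only when it hits the support of $\beta^*$. Hölder's inequality turns a bound on the $2t$-th moment into the factor $\varepsilon^{1-1/(2t)}$.

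**The weights.** We need $\sum_iw_i\langle X_i',u\rangle^{2t}\le O(M\|u\|_{(k)})^{2t}$ for all $u$. In [LN24], a filter repeatedly searches for a violation of such a bound among pseudo-expectations that satisfy "elastic constraints". We search instead for weights together with an identity
$$\sum_iw_i\langle X_i',u\rangle^{2t}+(\text{sum of squares})=M^{2t}\|u\|^{2t}+(\text{form with small coefficients}).$$
This is a semidefinite program. Evaluating the identity at $u$ gives the bound, and the uncorrupted rows give a solution.

For $t=1$ this is essentially the dual of the sparse PCA relaxation [dEJL07, BR13], and [SF24] record a dual of this kind for their weights. Transferring a certificate to the sample through entrywise closeness of moment tensors is an idea of [DKK+22]. Using truncation to obtain that closeness appears in [DKLP22, LN24].

**The loss.** The hardest part of [LN24] is strong convexity of the empirical loss. Its proof uses a second truncation, the matrix Bernstein inequality, a net of sparse vectors, and a passage from sparse to approximately sparse vectors. A gradient bound is proved separately.

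We need neither statement. Because the Huber function is Lipschitz, we can replace the corrupted loss by the clean loss, then by its expectation, and then by the expectation without truncation. Each replacement costs a term *linear* in the radius of the neighborhood of $\beta^*$ under consideration. The gradient alone would already contribute a term of that order, so nothing is lost. Curvature is then needed only in expectation, where it is a one-variable inequality.

This treatment of Lipschitz losses comes from learning theory [vdG08, CLL18]. The closest instance is [Chi19], which allows corrupted responses and, following [CLL18], derives local curvature from a moment of order above two. We show that, combined with the program above, it also handles corrupted heavy-tailed designs and oblivious noise. The improved sample size comes from a truncation level that does not depend on $\varepsilon$.

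## 3 Future Work

For $t=1$, condition (2) requires $\varepsilon\lesssim\alpha^2$. It would be interesting to know what efficient estimators can achieve when $\alpha^2\ll\varepsilon\ll\alpha$. The Statistical Query bound of [DGK+25] suggests that their sample size must grow at least like $1/\alpha^2$. Our argument also leaves open the question, raised in [LN24], of reaching error $\tilde O(\varepsilon)$ for Gaussian designs with unknown covariance.

## A Properties of the Huber loss minimizer

Let $h(z)=z^2/2$ for $|z|\le2$ and $h(z)=2|z|-2$ otherwise. This function is convex and $2$-Lipschitz.

**Lemma A.1.** *Let $z$ be a random variable with $\mathbb Ez=0$ and $\mathbb E|z|^s\le\frac12\mathbb Ez^2<\infty$ for some $s>2$. For every $a\in\mathbb R$,*
$$\mathbb E\,h(a+z)-h(a)\ge\tfrac14\,\mathbb Ez^2\cdot\mathbf 1_{[|a|\le1]}.$$

*Proof.* The left side is the expectation of $h(a+z)-h(a)-h'(a)z$, which is nonnegative by convexity. If $|a|\le1$, this expression equals $z^2/2$ for $|z|\le1$. It is therefore at least $(z^2-|z|^s)/2$ for all $z$. ∎

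The next lemma is the usual convexity argument for $\ell_1$ penalties.

**Lemma A.2.** *Let $\Sigma\succeq\kappa^{-1}\mathrm{Id}$ and $\gamma>0$. Put*
$$r=700\sqrt\kappa\,\gamma/\alpha,\qquad R=10\sqrt{\kappa k}\,r,\qquad \mathcal E=\{u:\|u\|_\Sigma\le r,\ \|u\|_1\le R\}.$$
*Suppose that a convex function $H$ satisfies*
$$H(\beta^*+u)-H(\beta^*)\ge\frac\alpha4\|u\|_\Sigma^2-18\gamma\|u\|_{(k)}-\frac{8\gamma R}{\sqrt k}\qquad\text{for all }u\in\mathcal E.$$
*Then every minimizer of $H(\beta)+\frac{36\gamma}{\sqrt k}\|\beta\|_1$ lies in $\beta^*+\mathcal E$.*

*Proof.* Let $\Delta(u)$ be the value of the penalized function at $\beta^*+u$ minus its value at $\beta^*$. Since $\beta^*$ is $k$-sparse, $\|\beta^*+u\|_1-\|\beta^*\|_1\ge\|u\|_1-2\sqrt k\|u\|$. For $u\in\mathcal E$ we have $\|u\|\le\sqrt\kappa\,r$, so
$$\Delta(u)\ge\frac\alpha4\|u\|_\Sigma^2+\frac{18\gamma}{\sqrt k}\|u\|_1-(18+72+80)\,\gamma\sqrt\kappa\,r.$$
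On the boundary of $\mathcal E$, either the first term equals $175\gamma\sqrt\kappa\,r$ or the second equals $180\gamma\sqrt\kappa\,r$. Thus $\Delta>0$ on the boundary. Since $\Delta$ is convex and $\Delta(0)=0$, it is positive everywhere outside $\mathcal E$. ∎

## B Heavy-tailed Designs

**Theorem B.1 (General formulation).** *Let $t\ge1$ be an integer, $s>2$, $M,M_s,\nu\ge1$ and $\delta\in(0,1)$. In Definition 1.1, let $\mathcal D$ have $M_s$-bounded $s$-th moment, certifiably $M$-bounded $2t$-th moment, and entrywise $\nu$-bounded $4t$-th moment. Fix a number $\hat\sigma_{\max}\ge\|\Sigma\|$ and put*
$$\kappa=\frac{\hat\sigma_{\max}}{\lambda_{\min}(\Sigma)},\quad L=\log\frac{4d^{2t}}\delta,\quad m=\frac nL,\quad \gamma=M\varepsilon^{1-\frac1{2t}}+\sqrt{\frac km},\quad r=\frac{700\sqrt\kappa\,\gamma}\alpha.$$
*Assume that*
$$m\ge\nu^{4t}k^{2t},\tag{1}$$
$$\big(M_s\sqrt{\kappa(\Sigma)}\big)^s\,r^{s-2}\le\tfrac12.\tag{2}$$
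*Then Algorithm B.2 can be run in time $(n+d)^{O(t)}$. On an event of probability at least $1-\delta$ that depends only on $(X^*,\eta)$, its output satisfies*
$$\|\hat\beta-\beta^*\|_\Sigma\le\sigma r,\qquad\|\hat\beta-\beta^*\|_1\le10\,\sigma r\sqrt{k/\lambda_{\min}(\Sigma)}.$$

A form $p$ of degree $2t$ equals $\langle P,u^{\otimes2t}\rangle$ for a unique symmetric tensor $P$. Let $\|p\|_\infty$ be the largest absolute value of an entry of $P$. Then $|p(u)|\le\|p\|_\infty\|u\|_1^{2t}$.

**Algorithm B.2.** The input is $X,y,k,\varepsilon,\sigma,M,t,\delta,\hat\sigma_{\max}$.

1. Divide $X$ by $\sqrt{\hat\sigma_{\max}}$ and $y$ by $\sigma$. Obtain $X'$ by setting to zero all entries of $X$ whose magnitude exceeds $\tau=m^{1/(2t)}/\sqrt k$.
2. Find $w\in[0,1/n]^n$ with $\sum_iw_i\ge1-\varepsilon$ and a $d^t\times d^t$ matrix $Q\succeq0$ such that $\|p_{w,Q}\|_\infty\le(9M^2/k)^t$, where
$$p_{w,Q}(u)=\sum_iw_i\langle X_i',u\rangle^{2t}+\langle u^{\otimes t},Qu^{\otimes t}\rangle-M^{2t}\|u\|^{2t}.$$
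3. Minimize $H_w(\beta)+\frac{36\gamma}{\sqrt k}\|\beta\|_1$, where $H_w(\beta)=\sum_iw_i\,h(\langle X_i',\beta\rangle-y_i)$. Output the minimizer multiplied by $\sigma/\sqrt{\hat\sigma_{\max}}$.

We first derive the consequences of the theorem.

**Theorem B.3 of [LN24].** There $\hat\sigma_{\max}\le O(\|\Sigma\|)$, so $\kappa\le O(\kappa(\Sigma))$. Since $L\le(2t+2)\log(d/\delta)$, the sample size assumed there gives $m\ge\nu^{4t}k^{2t}/\varepsilon^{2t-1}$. This implies (1) and $\gamma\le2M\varepsilon^{1-1/(2t)}$. Under (2) we therefore obtain their error bound $O(M\sqrt{\kappa(\Sigma)}\,\sigma\varepsilon^{1-1/(2t)}/\alpha)$, from the same inputs and within their running time.

*Proof of Theorems 1.4 and 1.5.* Suppose first that we are given $\hat\sigma_{\max}$ between $\|\Sigma\|$ and $O(\|\Sigma\|)$, and let $\delta=\Theta(d^{-10})$. In both theorems the sample size implies (1).

For Theorem 1.4, take $t=1$ and $s=3$. The second moment is certifiably $1$-bounded because $\|\Sigma\|\,\mathrm{Id}-\Sigma\succeq0$. Then $r=O(\sqrt\varepsilon)$, and (2) holds for small $\varepsilon$.

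For Theorem 1.5, take $t=2$, $s=4$ and $M_s=M$. Then $r=O(M\varepsilon^{3/4})$, and the left side of (2) is $O((\varepsilon M^4)^{3/2})$, which is at most $1/2$ for small $c$.

It remains to find $\hat\sigma_{\max}$. Let $\bar\kappa,\bar\nu\ge1$ be the constant bounds on $\kappa(\Sigma)$ and $\nu$, and let $p=1/(16\bar\nu^4\bar\kappa^2)$. The Paley–Zygmund and Markov inequalities give
$$\mathbb P\big(x_1^2\ge\|\Sigma\|/(2\bar\kappa)\big)\ge4p,\qquad\mathbb P\big(x_1^2>4\|\Sigma\|/p\big)\le p/4.$$
By Chernoff's bound, except with probability $2e^{-pn/12}\le d^{-10}/2$, the first event holds for at least $2pn$ rows of $X^*$ and the second for at most $pn/2$ rows. If $\varepsilon\le p/4$, the $\lceil pn\rceil$-th largest of the observed numbers $X_{i1}^2$ then lies between the two thresholds.

Multiply this number by $2\bar\kappa$ and round up to a power of two. The result is our $\hat\sigma_{\max}$. It is one of the $O(1)$ powers of two in $[\|\Sigma\|,16\bar\kappa\|\Sigma\|/p]$. A union bound over the events of Theorem B.1 for these fixed values finishes the proof. ∎

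We now prove Theorem B.1. The moment assumptions are invariant under the rescaling in step 1, so we may assume that $\sigma=1$ and $\kappa^{-1}\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$. We condition on $\eta$ throughout.

### B.1 Truncation

Let $Z_i$ be $X_i^*$ with all entries of magnitude above $\tau$ set to zero. Then $X_i'=Z_i$ for $i\notin S_{\rm bad}$. By (1) and the definition of $\tau$,
$$\tau\le\sqrt m,\qquad\frac{\tau^{2t}}m=\frac1{k^t},\qquad\mathbb P(|x_j|>\tau)\le\frac{\nu^{4t}}{\tau^{4t}}\le\frac1m.\tag{3}$$

**Lemma B.3.** *With probability at least $1-\delta/2$, the form $p^*(u)=\frac1n\sum_i\langle Z_i,u\rangle^{2t}-\mathbb E\langle x,u\rangle^{2t}$ satisfies $\|p^*\|_\infty\le(4/k)^t$.*

*Proof.* Fix $J=(j_1,\dots,j_{2t})$. Write $x_J=x_{j_1}\cdots x_{j_{2t}}$, and define $Z_{i,J}$ in the same way. Let $\mu=\max_a|x_{j_a}|$. Truncation changes $x_J$ only if $\mu>\tau$, and then by at most $\mu^{2t}\le\mu^{4t}/\tau^{2t}$. Hence by (3),
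$$|\mathbb EZ_{1,J}-\mathbb Ex_J|\le2t\,\nu^{4t}/\tau^{2t}\le2t/k^t.$$

The variables $Y_i=Z_{i,J}/\tau^{2t}$ satisfy $|Y_i|\le1$. By the AM–GM inequality and (3), $\mathbb EY_i^2\le\nu^{4t}/\tau^{4t}\le1/m$. Fact D.1 and Markov's inequality give $|\sum_i(Y_i-\mathbb EY_i)|\le2L$ except with probability $2e^{-L}$. Equivalently,
$$\Big|\frac1n\sum_iZ_{i,J}-\mathbb EZ_{1,J}\Big|\le2/k^t.$$
Take a union bound over the $d^{2t}$ choices of $J$, and use $2t+2\le4^t$. ∎

### B.2 The weights

**Lemma B.4.** *On the event of Lemma B.3, step 2 has a solution. Every solution satisfies, for all $u$,*
$$\sum_iw_i\langle X_i',u\rangle^{2t}\le\big(3M\|u\|_{(k)}\big)^{2t},$$
*and the same bound holds for $\frac1n\sum_i\langle Z_i,u\rangle^{2t}$.*

*Proof.* The first sum is at most $M^{2t}\|u\|^{2t}+p_{w,Q}(u)$, and the second is at most $M^{2t}\|u\|^{2t}+p^*(u)$. Both are therefore at most $M^{2t}\|u\|^{2t}+(3M\|u\|_1/\sqrt k)^{2t}$, which proves the bounds.

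For existence, consider
$$q(u)=M^{2t}\|u\|^{2t}-\mathbb E\langle x,u\rangle^{2t}+\frac1n\sum_{i\in S_{\rm bad}}\langle Z_i,u\rangle^{2t}.$$
By Definition 1.3 and $\|\Sigma\|\le1$, this form is a sum of squares. In a sum of squares, neither the terms of highest degree nor those of lowest degree can cancel. So the squared polynomials are forms of degree $t$, and $q(u)=\sum_a\langle T_a,u^{\otimes t}\rangle^2$ for some symmetric tensors $T_a$.

Let $Q^*=\sum_aT_aT_a^\top$ and $w_i^*=\frac1n\mathbf 1_{[i\notin S_{\rm bad}]}$. Then $p_{w^*,Q^*}=p^*$, so $(w^*,Q^*)$ is a solution. ∎

### B.3 Comparison with the population loss

Define the increment of the loss on the truncated, uncorrupted sample by
$$G(u)=\frac1n\sum_if_i(\langle Z_i,u\rangle),\qquad f_i(z)=h(\rho_i+z)-h(\rho_i),\qquad\rho_i=\langle Z_i,\beta^*\rangle-y_i^*.$$
The pairs $(Z_i,f_i)$ are independent. Each $f_i$ is $2$-Lipschitz and vanishes at $0$.

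**Lemma B.5 (Corruption).** *On the event of Lemma B.3, for all $u$,*
$$H_w(\beta^*+u)-H_w(\beta^*)\ge G(u)-18M\varepsilon^{1-\frac1{2t}}\|u\|_{(k)}.$$

*Proof.* Let $v_i=\frac1n-w_i\mathbf 1_{[i\notin S_{\rm bad}]}$. Then $0\le v_i\le1/n$ and $\sum_iv_i\le2\varepsilon$. A row $i\notin S_{\rm bad}$ contributes $w_if_i(\langle Z_i,u\rangle)$ to the left side. Since $h$ is $2$-Lipschitz, the left side differs from $G(u)$ by at most
$$2\sum_iv_i|\langle Z_i,u\rangle|+2\sum_{i\in S_{\rm bad}}w_i|\langle X_i',u\rangle|.$$
By Hölder's inequality and Lemma B.4, this is at most $2\big((2\varepsilon)^{1-\frac1{2t}}+\varepsilon^{1-\frac1{2t}}\big)\cdot3M\|u\|_{(k)}$. ∎

**Lemma B.6 (Sampling).** *Fix $R>0$. With probability at least $1-\delta/2$, all $u$ with $\|u\|_1\le R$ satisfy*
$$G(u)\ge\mathbb EG(u)-8R/\sqrt m.$$

*Proof.* Let $W=\sup_{\|u\|_1\le R}(\mathbb EG(u)-G(u))$. Apply Fact D.2 to the functions $f_i/(4R\sqrt m)$:
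$$\mathbb E\exp\frac{nW}{4R\sqrt m}\le\mathbb E\exp\frac{\|\sum_i\xi_iZ_i\|_\infty}{\sqrt m}\le2\sum_{j=1}^d\mathbb E\exp\sum_i\frac{\xi_iZ_{ij}}{\sqrt m}\le2d\,e^L.$$
The last step is Fact D.1. It applies because $\xi_iZ_{ij}/\sqrt m$ is centered, has variance at most $1/m$, and is bounded by $1$ by (3).

By Markov's inequality, $nW/(4R\sqrt m)\le2L$ except with probability $2de^{-L}\le\delta/2$. Since $n=mL$, this is the claim. ∎

**Lemma B.7 (Expectation).** *If $\|u\|_\Sigma\le r$, then*
$$\mathbb EG(u)\ge\frac\alpha4\|u\|_\Sigma^2-4\sqrt{k/m}\,\|u\|_{(k)}.$$

*Proof.* Let $z_i=\langle X_i^*,u\rangle$ and $g_i(z)=h(z-\eta_i)-h(-\eta_i)$. Let $B_i$ be the event that truncation changes an entry of $X_i^*$ in the support of $\beta^*$. By (3), $\mathbb P(B_i)\le k/m$.

Outside $B_i$ we have $\rho_i=-\eta_i$, so $f_i=g_i$. In all cases $|f_i(z)-g_i(z)|\le4|z|$. Since $f_i$ is $2$-Lipschitz,
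$$f_i(\langle Z_i,u\rangle)\ge g_i(z_i)-4|z_i|\mathbf 1_{B_i}-2\sum_j|u_j|\,|X_{ij}^*|\,\mathbf 1_{[|X_{ij}^*|>\tau]}.$$
By Cauchy–Schwarz and (3), the two subtracted terms have expectations at most $4\|u\|\sqrt{k/m}$ and $2\|u\|_1/\sqrt m$.

Finally, $\mathbb Ez_i=0$ and $\mathbb Ez_i^2=\|u\|_\Sigma^2$, and (2) gives
$$\mathbb E|z_i|^s\le\big(M_s\sqrt{\kappa(\Sigma)}\big)^s\|u\|_\Sigma^s\le\tfrac12\|u\|_\Sigma^2.$$
Lemma A.1 yields $\mathbb Eg_i(z_i)\ge\frac14\|u\|_\Sigma^2\,\mathbf 1_{[|\eta_i|\le1]}$. Averaging over $i$ proves the lemma. ∎

### B.4 Putting everything together

*Error.* Take $R=10\sqrt{\kappa k}\,r$. With probability at least $1-\delta$, the events of Lemmas B.3 and B.6 both hold. Neither involves the adaptive adversary. Chaining Lemmas B.5, B.6 and B.7, and using $1/\sqrt m\le\gamma/\sqrt k$, we get for all $u\in\mathcal E$
$$H_w(\beta^*+u)-H_w(\beta^*)\ge\frac\alpha4\|u\|_\Sigma^2-18\gamma\|u\|_{(k)}-\frac{8\gamma R}{\sqrt k}.$$
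By Lemma A.2, the minimizer lies in $\beta^*+\mathcal E$. Undoing the rescaling gives both error bounds.

*Running time.* Step 3 is a convex quadratic program, since $h(z)=\min_v\{(z-v)^2/2+2|v|\}$. Step 2 is a semidefinite program. We check that it has a bounded solution and need only be solved approximately.

Let $g\sim N(0,\mathrm{Id})$. The degree-$t$ Hermite component of $\langle T_a,g^{\otimes t}\rangle$ has second moment $t!\,\|T_a\|^2$. Since $\|Z_i\|^{2t}\le d^t\tau^{2t}\le nd^t$,
$$\operatorname{Tr}Q^*\le\mathbb E\,q(g)\le(M^{2t}+nd^t)\,\mathbb E\|g\|^{2t}\le M^{2t}\cdot2n(d+2t)^{2t}.$$
Add this trace bound as a constraint, and minimize $M^{-2t}\|p_{w,Q}\|_\infty$ as a convex function of $(w,Q/M^{2t})$. On the event of Lemma B.3 the minimum is at most $(4/k)^t$, so additive accuracy $k^{-t}$ suffices.

Projected subgradient descent reaches this accuracy in $O(\text{diameter}\cdot\text{Lipschitz constant}\cdot k^t)^2$ steps [Bub15, Theorem 3.2]. Since $t\le L\le n$ and $\tau^{2t}\le n$, the number of steps and the cost of each are $(n+d)^{O(t)}$. This completes the proof of Theorem B.1. ∎

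## C Lower bounds

*Proof of Proposition 1.6.* Let $p=\varepsilon/4$, and let $v$ be a unit vector with $k$ entries equal to $1/\sqrt k$. Let $\zeta$ take each of the values $\pm p^{-1/2}$ with probability $p/2$, and the value $0$ otherwise. Put $x=\zeta v+g$, where $g\sim N(0,\mathrm{Id}-vv^\top)$ is independent of $\zeta$. Then $\Sigma=\mathrm{Id}$ and
$$(\mathbb Ex_j^8)^{1/8}\le k^{-1/2}p^{-3/8}+105^{1/8}\le3.$$
With $a=\langle v,u\rangle^2$ and $b=\|u-\langle v,u\rangle v\|^2$,
$$M^4\|u\|^4-\mathbb E\langle x,u\rangle^4=(M^4-1/p)\,a^2+(2M^4-6)\,ab+(M^4-3)\,b^2.$$
This is a sum of squares because $M^4\ge1/p\ge4$.

Take $\eta=0$ and $\beta^*=\pm2Dv$, so that $y_i^*=\pm2D\zeta_i$. By Markov's inequality, with probability at least $3/4$ at most $\varepsilon n$ of the $\zeta_i$ are nonzero. The adversary then sets these responses to zero, and the observation is $(X^*,0)$ for both signs. No vector is within distance $D$ of both $2Dv$ and $-2Dv$. Hence the two failure probabilities sum to at least $3/4$. ∎

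**Remark C.1.** The estimator of [LN24] needs more than $\varepsilon\lesssim\alpha$ even for bounded designs. Let $t=k=\sigma=1$, let $\mathcal D$ be uniform on $\{\pm1\}^2$, and let $\beta^*=(b,0)$ with $b>0$. Set $\eta_i=0$ for $\lceil\alpha n\rceil$ indices and $\eta_i=b+2$ for the rest, so that $y_i\ge2$ on the rest. Corrupt nothing.

Their truncation and filter leave this sample unchanged, and their penalty parameter is at least $1000\sqrt\varepsilon$. As $n\to\infty$, the gradient of the loss at $0$ has $\ell_\infty$ norm at most $2\alpha+o(1)$ with high probability. So for $\varepsilon\ge\alpha^2$ the estimator returns $0$, however large $b$ is.

## D Concentration Bounds

Both facts below are classical. The second combines symmetrization with the contraction principle [LT91, Theorem 4.12]. We include the proofs.

**Fact D.1.** *If $Y_1,\dots,Y_n$ are independent, $|Y_i|\le1$ and $\mathbb EY_i^2\le1/m$, then $\mathbb E\exp\sum_i(Y_i-\mathbb EY_i)\le e^{n/m}$.*

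*Proof.* On $[-1,1]$ we have $e^y\le1+y+y^2$. Hence $\mathbb Ee^{Y_i}\le\exp(\mathbb EY_i+1/m)$. ∎

**Fact D.2.** *Let $(Z_i,f_i)$ be independent pairs, where $Z_i\in\mathbb R^d$ is bounded and $f_i$ is a $c$-Lipschitz function with $f_i(0)=0$. Put $F_i(u)=f_i(\langle Z_i,u\rangle)$. Let $\xi_i$ be uniform signs, independent of each other and of the pairs. Then*
$$\mathbb E\exp\sup_{\|u\|_1\le R}\sum_i\big(\mathbb EF_i(u)-F_i(u)\big)\le\mathbb E\exp\Big(2cR\,\Big\|\sum_i\xi_iZ_i\Big\|_\infty\Big).$$

*Proof.* Let $F_i'$ be independent copies of the $F_i$. By Jensen's inequality, the symmetry of $F_i'-F_i$, and $e^{a+b}\le(e^{2a}+e^{2b})/2$, the left side is at most
$$\mathbb E\exp\sup_u\sum_i\xi_i\big(F_i'(u)-F_i(u)\big)\le\mathbb E\exp\sup_u\sum_i2\xi_iF_i(u).$$

We now replace $\varphi(u)=2F_i(u)$ by $\psi(u)=2c\langle Z_i,u\rangle$, one index at a time. Condition on everything except $\xi_i$, and let $A(u)$ be the sum of the other terms. Put $T_\pm=\sup_u(A\pm\varphi)$ and $S_\pm=\sup_u(A\pm\psi)$.

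Since $|\varphi|\le|\psi|$, we have $\max T_\pm\le\max S_\pm$. The Lipschitz property gives
$$T_++T_-\le\sup_{u,u'}\big(A(u)+A(u')+|\psi(u)-\psi(u')|\big)=S_++S_-.$$
For two numbers with maximum $a$ and sum $b$, the sum of their exponentials is $e^a+e^{b-a}$. This is nondecreasing in $b$, and also in $a$ on the range $a\ge b/2$. Therefore $e^{T_+}+e^{T_-}\le e^{S_+}+e^{S_-}$, and the replacement does not decrease the expectation.

After all $n$ replacements, the supremum equals $2cR\,\|\sum_i\xi_iZ_i\|_\infty$. ∎
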